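\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sri}{sri}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for conditional gradient methods\\ with stochastic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two convergence theorems of Vladarean, Alacaoglu, Hsieh and Cevher for conditional gradient methods under almost sure linear constraints. The algorithms, parameters and rates are theirs, and our constants are no larger. The proof compares each step with the step aimed at a solution. That step multiplies the quadratic penalty by at most $(1-\gamma)^2$, where $\gamma$ is the step size. One factor $1-\gamma$ gives convergence, and the other pays for the decrease of the smoothing parameter. The two theorems then follow from a single telescoping sum and two brief variance computations, with no conjugate functions, dual variables or separate treatment of restarts.
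\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}\; f(x):=\E[f(x,\xi)]
\qquad\text{subject to}\qquad A(\xi)x\in b(\xi)\ \text{ almost surely}.
\end{equation}
Here $\X\subset\R^d$ is compact and convex, each $f(\cdot,\xi)$ is smooth and convex, $A(\xi)$ is a random $m\times d$ matrix, and $b(\xi)\subset\R^m$ is a random closed convex set.

The motivating instances are semidefinite programs with very many linear constraints, where both a projection onto $\X$ and a pass over the constraints are expensive. \citet{vladarean} introduced two conditional gradient methods (CGMs) that sample the constraints and access $\X$ only through linear minimization. Their main results, Theorems~4.1 and~4.2, bound the expected gap in a penalized objective after $k$ iterations. The bound is $\cO(k^{-1/6})$ for the one-sample method H-1SFW and $\cO(k^{-1/2})$ for the minibatch method H-SPIDER-FW.

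The proofs are long, largely because the penalized objective changes at every iteration. The change is tracked through an auxiliary dual variable, and it also enters each variance computation. This raises a question:
\begin{quote}
\emph{Can a growing penalty be analyzed as easily as a fixed objective?}
\end{quote}

We show that it can. A single use of the convexity of the distance function absorbs the growth of the penalty, whatever the gradient estimator. A single Lipschitz estimate then serves both estimators. We obtain both theorems, their variance lemmas and their corollaries, and we keep the original numbering for the theorems and corollaries. The only outside facts used for the theorems are the descent lemma and the smoothness of the squared distance to a convex set. The corollaries also use the existence of a Lagrange multiplier.

\section{Related Work}\label{sec:related}

Three lines of work bear on our argument.

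\paragraph{Homotopy Conditional Gradient Methods.}
\citet{yurtsever18} handled affine constraints by combining the method of \citet{fw} with a decreasing smoothing parameter. \citet{locatello} allowed a stochastic objective, and \citet{vladarean} allowed stochastic constraints. These analyses derive a recursion for the smoothed gap from the smoothing inequalities of \citet[Lemma~10]{trandinh}. Later, \citet{akhtar} and \citet{dresdner} obtained better one-sample rates with other estimators, and the latter isolate the recursion in a generic form. That recursion also appears below; our contribution is the way it is reached. We know of no later proof of the two theorems considered here.

\paragraph{Contraction and Penalty Arguments.}
For a fixed objective, comparing a CGM step with a step toward the solution is a known device. We take it, with the accompanying weighted sum, from the contracting-point framework of \citet[Lemma~1 and Theorems~1 and~3]{doikov}. Among penalty analyses, the closest to ours is that of \citet{zhang}, for deterministic equality constraints. They telescope with the same weights, and they cancel the growth of the penalty by expanding the squared residual (their Lemma~3.2). The quadratic decay of the penalty toward a feasible point is itself classical. It is an instance of the joint convexity of the Moreau envelope in its point and its parameter, and a differential form appears in \citet[Lemma~4.4]{silveti}.

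\paragraph{Variance Reduction.}
The estimator of H-1SFW and the decomposition of its error are due to \citet{mokhtari}. The estimator of H-SPIDER-FW and its martingale analysis come from \citet{sarah} and \citet{spider}, and \citet{yurtsever19} brought them to CGMs. We write the latter method as a single loop, as \citet{braun} do for a fixed objective. The variance bounds we need are proved in full.

\section{Preliminaries}

\paragraph{Notation.}
Norms are Euclidean for vectors and spectral for matrices. We write $D$ for the diameter of $\X$. For a closed convex set $C$, the projection is $\Pi_C$ and the indicator function is $\delta_C$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. If $F$ is convex and $\ell$-smooth, convexity and the descent lemma give
\begin{equation}\label{eq:sandwich}
0\le F(y)-F(x)-\ip{\nabla F(x)}{y-x}\le\tfrac{\ell}{2}\norm{y-x}^2 .
\end{equation}

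\paragraph{Smoothing.}
Applied to the constraints, the smoothing of \citet{nesterov} is the quadratic penalty. We therefore define directly
\[
\phi(x,\xi):=\tfrac12\dist(A(\xi)x,b(\xi))^2,\qquad
F_\beta(x,\xi):=f(x,\xi)+\phi(x,\xi)/\beta\qquad(\beta>0),
\]
and write $\phi(x)$ and $F_\beta(x)$ for the means over $\xi$. For a nonempty closed convex set $C$, the function $\dist(\cdot,C)$ is convex, and $\frac12\dist(\cdot,C)^2$ is convex and $1$-smooth with gradient $\mathrm{Id}-\Pi_C$ \citep[Chapters~4 and~12]{bc}.

\paragraph{Optimality Conditions.}
Fix a solution $x^*$ of \eqref{eq:problem} and put $f^*:=f(x^*)$. The \emph{smoothed gap} is
\[
S_\beta(x):=F_\beta(x)-f^*=f(x)-f^*+\phi(x)/\beta .
\]
A random point $x\in\X$ is an \emph{$\epsilon$-solution} if its objective residual $\E|f(x)-f^*|$ and its infeasibility $(\E\dist(A(\xi)x,b(\xi))^2)^{1/2}=(2\,\E\phi(x))^{1/2}$ are both at most $\epsilon$. Here $\xi$ is independent of $x$.\footnote{In the definition and in Corollary~4.1 of \citet{vladarean}, the residual is printed with $f(x,\xi)$. We use the mean $f(x)$, as their Corollary~4.2 does. This reading is necessary, because adding a centered random constant to $f(\cdot,\xi)$ changes neither the problem nor the iterates.}

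\paragraph{Oracles.}
An lmo call minimizes a linear function over $\X$. An sfo call evaluates a gradient for one random sample $\xi$. In the \emph{finite-sum setting}, $\xi$ is uniform on $\{1,\dots,n\}$, and an ifo call evaluates a gradient for a chosen index. The \emph{expectation setting} allows any distribution of $\xi$.

\section{Algorithms \& Convergence}

Both methods start from $x_1\in\X$ and, for $k\ge1$, perform the step
\begin{equation}\label{eq:step}
\begin{gathered}
w_k\in\argmin_{w\in\X}\ip{v_k}{w},\qquad x_{k+1}=(1-\gamma_k)x_k+\gamma_kw_k,\\
\gamma_k=\frac{2}{k+1},\qquad \beta_k=\frac{\beta_0}{(k+1)^p}.
\end{gathered}
\end{equation}
Here $\beta_0>0$, $0<p\le\frac12$, and $v_k$ estimates $\nabla F_{\beta_k}(x_k)$. The methods differ only in $p$ and $v_k$. We denote the sample gradient and the estimation error by
\[
h_k(\xi):=\nabla F_{\beta_k}(x_k,\xi),\qquad e_k:=v_k-\nabla F_{\beta_k}(x_k).
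\]

\subsection{Challenges and High-Level Ideas}

The usual CGM argument bounds $S_{\beta_k}(x_{k+1})$ by $(1-\gamma_k)S_{\beta_k}(x_k)$ plus error terms. The previous iteration, however, controls only the smaller quantity $S_{\beta_{k-1}}(x_k)$. Earlier proofs estimate the difference and cancel it against a negative term from a strengthened gradient inequality.

We never form this difference. Consider instead the point
\[
y_k:=(1-\gamma_k)x_k+\gamma_kx^*,
\]
which the method would reach if the lmo returned $x^*$. Moving from $x_k$ to $y_k$ multiplies every constraint violation by at most $1-\gamma_k$, and hence the penalty by at most $(1-\gamma_k)^2$. The spare factor allows $\beta$ to shrink by $1-\gamma_k$ at no cost. It remains to compare $x_{k+1}$ with $y_k$, and this involves only one value of $\beta$.

We first state two lemmas that hold for any estimator. For each method we then give a variance lemma, the convergence theorem and its corollary. Appendix~\ref{app:proofs} contains all the proofs.

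\subsection{Technical Assumptions}

The assumptions are those of \citet{vladarean}. The first three are in force throughout.

\begin{assumption}
Each $f(\cdot,\xi)$ is convex and $L_f$-smooth.
\end{assumption}

\begin{assumption}\label{as:variance}
For all $x$, we have $\E\nabla f(x,\xi)=\nabla f(x)$ and $\E\norm{\nabla f(x,\xi)-\nabla f(x)}^2\le\sigma_f^2$.
\end{assumption}

\begin{assumption}
The set $\X$ is compact and convex, and $L_A:=\sup_\xi\norm{A(\xi)}^2$ is finite.
\end{assumption}

We abbreviate $L:=L_f+L_A/\beta_0$. The last assumption is Slater's condition, which the theorems do not need. Let $\mathcal H$ be the Hilbert space of square-integrable $\R^m$-valued functions of $\xi$. Define $A:\R^d\to\mathcal H$ by $(Ax)(\xi)=A(\xi)x$, and let $\mathcal B:=\{z\in\mathcal H: z(\xi)\in b(\xi)\text{ a.s.}\}$.

\begin{assumption}\label{as:slater}
We have $0\in\sri(\mathcal B-A\X)$, where $\sri$ denotes the strong relative interior.\footnote{The original condition has $\dom f$ in place of $\X$. We take the domain of the objective to be $\X$, which is what provides the saddle point used for the original corollaries.}
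\end{assumption}

\subsection{The Homotopy Step}

The first lemma turns an error bound for the estimator into a rate.

\begin{lemma}\label{lem:main}
Suppose that iteration \eqref{eq:step} satisfies $\E\norm{e_k}^2\le V(k+1)^{-2p}$ for all $k\ge1$. Then, for all $k\ge1$,
\[
\E\,S_{\beta_k}(x_{k+1})\le\frac{2D\sqrt V+2LD^2}{(k+2)^p}.
\]
\end{lemma}

The second is used only for the corollaries. It is a one-inequality variant of Lemma~3.1 of \citet{fercoq}.

\begin{lemma}\label{lem:transfer}
Under Assumption~\ref{as:slater}, there is $\Lambda\ge0$ such that, for all $x\in\X$ and $\beta>0$,
\[
|f(x)-f^*|+\frac{\phi(x)}{2\beta}\le S_\beta(x)+4\beta\Lambda^2 .
\]
\end{lemma}

\subsection{H-1SFW}

\subsubsection{Gradient Estimator Model}

H-1SFW is iteration \eqref{eq:step} with $p=\frac16$ and
\begin{equation}\label{eq:momentum}
v_k=(1-\rho_k)v_{k-1}+\rho_kh_k(\xi_k),\qquad\rho_k=\frac{3}{(k+5)^{2/3}}\in(0,1),
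\end{equation}
where $\xi_k$ is a fresh sample and $v_0$ is a given vector. The initial error $e_0:=v_0-\nabla F_{\beta_0}(x_0)$ may be measured at any fixed $x_0\in\X$, for example $x_0=x_1$.

\subsubsection{Convergence Results}

\begin{lemma}\label{lem:momentum}
Let $V_1:=\max\{5^{1/3}\norm{e_0}^2,\ 12\sigma_f^2+62L^2D^2\}$. Then H-1SFW satisfies $\E\norm{e_k}^2\le V_1(k+5)^{-1/3}$ for all $k\ge0$.
\end{lemma}

\begin{theorem}\label{thm:momentum}
For all $k\ge1$, the iterates of H-1SFW satisfy
\[
\E\,S_{\beta_k}(x_{k+1})\le\frac{2D\sqrt{V_1}+2LD^2}{(k+2)^{1/6}}.
\]
\end{theorem}

\begin{corollary}\label{cor:momentum}
Under Assumption~\ref{as:slater}, the objective residual and the infeasibility of $x_k$ are $\cO(k^{-1/6})$. H-1SFW reaches an $\epsilon$-solution with $\cO(\epsilon^{-6})$ sfo and lmo calls.
\end{corollary}

\subsection{H-SPIDER-FW}

\subsubsection{Gradient Estimator Model}

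H-SPIDER-FW is iteration \eqref{eq:step} with $p=\frac12$ and an estimator that restarts at each power of two. For $K=1,2,4,\dots$,
\begin{equation}\label{eq:spider}
v_K=\frac1{|\mathcal Q_K|}\sum_{\xi\in\mathcal Q_K}h_K(\xi),\qquad
v_k=v_{k-1}+\frac1K\sum_{\xi\in\mathcal S_k}\bigl(h_k(\xi)-h_{k-1}(\xi)\bigr)\quad(K<k<2K).
\end{equation}
Each batch $\mathcal S_k$ consists of $K$ fresh i.i.d.\ samples. In the finite-sum setting, $\mathcal Q_K=\{1,\dots,n\}$. In the expectation setting, $\mathcal Q_K$ consists of $\lceil2K/\beta_K^2\rceil$ fresh i.i.d.\ samples.

This is the original double loop with its iterations numbered consecutively. Inner step $j$ of epoch $t$, whose length is $K_t=2^{t-1}$, is our iteration $k=K_t+j-1$. In particular, $\gamma_k=2/(K_t+j)$ and $\beta_k=\beta_0/\sqrt{K_t+j}$.

\subsubsection{Convergence Results}

Let $R:=0$ in the finite-sum setting and $R:=\beta_0^2\sigma_f^2+L_A^2D^2$ in the expectation setting.

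\begin{lemma}\label{lem:spider}
Let $V_2:=13L^2D^2+2R$. Then H-SPIDER-FW satisfies $\E\norm{e_k}^2\le V_2/(k+1)$ for all $k\ge1$.
\end{lemma}

\begin{theorem}\label{thm:spider}
In both settings and for all $k\ge1$, the iterates of H-SPIDER-FW satisfy
\[
\E\,S_{\beta_k}(x_{k+1})\le\frac{2D\sqrt{V_2}+2LD^2}{\sqrt{k+2}}.
\]
\end{theorem}

\begin{corollary}\label{cor:spider}
Under Assumption~\ref{as:slater}, the objective residual and the infeasibility of $x_k$ are $\cO(k^{-1/2})$. H-SPIDER-FW reaches an $\epsilon$-solution with $\cO(\epsilon^{-2})$ lmo calls. It uses $\cO(n\log(\epsilon^{-2})+\epsilon^{-4})$ ifo calls in the finite-sum setting and $\cO(\epsilon^{-4})$ sfo calls in the expectation setting.
\end{corollary}

\subsection{Discussion}

\paragraph{Comparison with the Original Statements.}
Put $a:=L_fD$ and $c:=L_AD/\beta_0$, so that $LD=a+c$. The two theorems of \citet{vladarean} have denominators $k^{1/6}$ and $\sqrt{K_t+j+1}=\sqrt{k+2}$. Each numerator is the maximum of an initial gap and $2D\sqrt{W_i}+2LD^2$, where
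\[
W_1=\max\{6^{1/3}\norm{e_0}^2,\ 36\sigma_f^2+224a^2+1044c^2\},\qquad
W_2=16a^2+196c^2+2R
\]
are the constants of their variance lemmas. The inequality $(a+c)^2\le2a^2+2c^2$ gives $V_1\le W_1$, and $(a+c)^2\le\frac65a^2+6c^2$ gives $V_2\le W_2$. Our bounds therefore imply theirs at every iteration, and the initial gap is not needed.

\paragraph{Comparison with Earlier Proofs.}
The original proof imports two inequalities for smoothed functions, both involving the dual maximizer. It then checks, for each schedule, that the dual terms have a negative total coefficient. This derivation is carried out three times: for H-1SFW, inside an epoch of H-SPIDER-FW, and between epochs. Here the smoothing inequalities and the cancellation are replaced by the single line \eqref{eq:ideal}, and restarts play no role in Lemma~\ref{lem:main}. Unlike the cancellation in \citet{zhang}, this line expands no squares and applies to any closed convex $b(\xi)$.

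The original proof also expands the gradient differences anew for each estimator, and it solves its recursions with an auxiliary lemma on numerical sequences. We use one pathwise bound, \eqref{eq:drift}, for both estimators. The gap recursion telescopes, and the bound for H-1SFW is a direct induction.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Preliminaries}

Let $\E_k$ denote expectation given the samples drawn before iteration $k$. These samples determine $x_k$ and all earlier iterates and errors. We record three observations about iteration \eqref{eq:step}.

\paragraph{Smoothness.}
The function $\phi(\cdot,\xi)$ is $L_A$-smooth and, almost surely, minimized at $x^*$. Hence $\norm{\nabla\phi(x,\xi)}\le L_A\norm{x-x^*}$, which is at most $L_AD$ on $\X$. Dominated convergence gives $\nabla\phi(x)=\E\nabla\phi(x,\xi)$, so $h_k(\xi)$ is unbiased. Both $F_{\beta_k}(\cdot,\xi)$ and $F_{\beta_k}$ are convex and smooth with constant $L_f+L_A/\beta_k\le L(k+1)^p$.

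\paragraph{Noise.}
For a fresh sample $\xi$, Assumption~\ref{as:variance} and the bound on $\nabla\phi(\cdot,\xi)$ give
\begin{equation}\label{eq:noise}
\E_k\norm{h_k(\xi)-\nabla F_{\beta_k}(x_k)}^2\le2\sigma_f^2+2L_A^2D^2/\beta_k^2 .
\end{equation}

\paragraph{Drift.}
For $k\ge1$ we have $\norm{x_k-x_{k-1}}\le2D/k$. Concavity of $t\mapsto t^p$ gives $0\le1/\beta_k-1/\beta_{k-1}\le pk^{p-1}/\beta_0$. Changing first the point and then the parameter, we get, almost surely,
\begin{equation}\label{eq:drift}
\norm{h_k(\xi)-h_{k-1}(\xi)}\le Lk^p\cdot\frac{2D}{k}+\frac{pk^{p-1}}{\beta_0}\cdot L_AD\le\frac52LD\,k^{p-1}.
\end{equation}

\subsection{Analysis of the Homotopy Step}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $y_k=(1-\gamma_k)x_k+\gamma_kx^*$. Almost surely, $x\mapsto\dist(A(\xi)x,b(\xi))$ is convex and vanishes at $x^*$. Its value at $y_k$ is therefore at most $1-\gamma_k$ times its value at $x_k$. Squaring and averaging gives $\phi(y_k)\le(1-\gamma_k)^2\phi(x_k)$. Since $f$ is convex and $\beta_k/\beta_{k-1}\ge k/(k+1)\ge1-\gamma_k$,
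\begin{equation}\label{eq:ideal}
S_{\beta_k}(y_k)\le(1-\gamma_k)\bigl(f(x_k)-f^*\bigr)+\frac{(1-\gamma_k)^2}{\beta_k}\phi(x_k)\le(1-\gamma_k)S_{\beta_{k-1}}(x_k).
\end{equation}

Next apply \eqref{eq:sandwich} to $F_{\beta_k}$ at $x_k$, using the upper bound for $x_{k+1}$ and the lower bound for $y_k$. As $x_{k+1}-y_k=\gamma_k(w_k-x^*)$,
\begin{align}
S_{\beta_k}(x_{k+1})-S_{\beta_k}(y_k)
&\le\gamma_k\ip{v_k-e_k}{w_k-x^*}+\tfrac12L(k+1)^p\gamma_k^2D^2\notag\\
&\le\gamma_k\bigl(D\norm{e_k}+LD^2(k+1)^{-p}\bigr).\label{eq:actual}
\end{align}
The second line uses $\ip{v_k}{w_k-x^*}\le0$ and $p-1\le-p$.

Put $u_k:=\E\,S_{\beta_k}(x_{k+1})$ and $C:=2D\sqrt V+2LD^2$. Add \eqref{eq:ideal} and \eqref{eq:actual}, take expectations using $\E\norm{e_k}\le\sqrt V(k+1)^{-p}$, and multiply by $k(k+1)$:
\[
k(k+1)u_k\le(k-1)k\,u_{k-1}+\frac{Ck}{(k+1)^p}.
\]
This telescopes. Since $i/(i+1)^p$ increases with $i$,
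\[
k(k+1)u_k\le C\sum_{i=1}^k\frac{i}{(i+1)^p}\le Ck\cdot\frac{k+1}{(k+2)^p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We use Fenchel--Rockafellar duality \citep[Theorem~15.23]{bc}. It states that if $U$ and $G$ are proper, convex and lower semicontinuous on Hilbert spaces, $A$ is bounded and linear, and $0\in\sri(\dom G-A\dom U)$, then
\[
\inf\,(U+G\circ A)=\max_\lambda\,\{-U^*(-A^*\lambda)-G^*(\lambda)\}.
\]
Take $U=f+\delta_\X$ and $G=\delta_{\mathcal B}$. A maximizer $\lambda^*\in\mathcal H$ then satisfies $f(x)+\ip{\lambda^*}{Ax-z}\ge f^*$ for all $x\in\X$ and $z\in\mathcal B$. Choose $z(\xi)=\Pi_{b(\xi)}(A(\xi)x)$ and let $\Lambda:=\norm{\lambda^*}_{\mathcal H}$. Cauchy--Schwarz gives $f(x)-f^*\ge-\Lambda\sqrt{2\phi(x)}$, so
\[
|f(x)-f^*|\le f(x)-f^*+2\Lambda\sqrt{2\phi(x)}\le f(x)-f^*+\frac{\phi(x)}{2\beta}+4\beta\Lambda^2 .
\]
Add $\phi(x)/(2\beta)$ to both sides.
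\end{proof}

\subsection{Analysis of H-1SFW}

\begin{proof}[Proof of Lemma~\ref{lem:momentum}]
We use induction, the case $k=0$ holding by the definition of $V_1$. For $k\ge1$, write $s=k+5$ and $\rho=\rho_k=3s^{-2/3}$. By \eqref{eq:momentum}, $e_k=(1-\rho)(e_{k-1}-\Delta)+\rho\zeta$, where
\[
\Delta:=\nabla F_{\beta_k}(x_k)-\nabla F_{\beta_{k-1}}(x_{k-1}),\qquad
\zeta:=h_k(\xi_k)-\nabla F_{\beta_k}(x_k).
\]
Averaging \eqref{eq:drift} over $\xi$ and using $s\le6k$ gives $\norm{\Delta}\le15LDs^{-5/6}$. By \eqref{eq:noise}, $\E\norm\zeta^2\le2(\sigma_f^2+L^2D^2)s^{1/3}$. Since $\E_k\zeta=0$ and the squared norm is convex,
\begin{align*}
\E\norm{e_k}^2
&\le(1-\rho)\,\E\norm{e_{k-1}}^2+\rho\bigl(\E\norm{\Delta/\rho}^2+\rho\,\E\norm\zeta^2\bigr)\\
&\le(1-\rho)V_1(s-1)^{-1/3}+\rho\,(31L^2D^2+6\sigma_f^2)s^{-1/3}.
\end{align*}
The second term is at most $(\rho/2)V_1s^{-1/3}$. The first is at most $(1-\rho/2)V_1s^{-1/3}$, because $1-\rho\le(1-\rho/2)^2$ and $1-\rho/2\le1-1/s\le(1-1/s)^{1/3}$. Their sum is at most $V_1s^{-1/3}$.
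\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:momentum}]
By Lemma~\ref{lem:momentum}, Lemma~\ref{lem:main} applies with $p=\frac16$ and $V=V_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:momentum}]
Take expectations in Lemma~\ref{lem:transfer} with $x=x_{k+1}$ and $\beta=\beta_k$. The right side is $\cO(k^{-p})$ by the theorem. Thus $\E|f(x_{k+1})-f^*|=\cO(k^{-p})$ and $\E\phi(x_{k+1})=\cO(k^{-2p})$. Here $p=\frac16$, and each iteration makes one sfo call and one lmo call.
\end{proof}

\subsection{Analysis of H-SPIDER-FW}

\begin{proof}[Proof of Lemma~\ref{lem:spider}]
Let $K$ be the power of two with $K\le k<2K$. In the finite-sum setting $e_K=0$. In the expectation setting, dividing \eqref{eq:noise} by $|\mathcal Q_K|\ge2K/\beta_K^2$ gives $\E\norm{e_K}^2\le(\beta_K^2\sigma_f^2+L_A^2D^2)/K$. In both cases $\E\norm{e_K}^2\le R/K$.

Let $K<i\le k$. Given the past, \eqref{eq:spider} shows that $e_i-e_{i-1}$ is the average of $K$ independent centered copies of $h_i(\xi)-h_{i-1}(\xi)$. By \eqref{eq:drift}, each copy has variance at most $25L^2D^2/(4K)$. Hence $\E\norm{e_i}^2\le\E\norm{e_{i-1}}^2+25L^2D^2/(4K^2)$. There are fewer than $K$ such steps, and $k+1\le2K$, so
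\[
\E\norm{e_k}^2\le\frac RK+\frac{25L^2D^2}{4K}\le\frac{V_2}{k+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spider}]
By Lemma~\ref{lem:spider}, Lemma~\ref{lem:main} applies with $p=\frac12$ and $V=V_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spider}]
The rates follow as in Corollary~\ref{cor:momentum}, now with $p=\frac12$. Thus $k=\cO(\epsilon^{-2})$ iterations suffice, each with one lmo call. The epoch starting at $K$ evaluates at most $2K^2$ sample gradients after its restart. The restart costs $n$ in the finite-sum setting and $\lceil2K(K+1)/\beta_0^2\rceil$ in the expectation setting. Summing over the powers of two $K\le k$ gives $\cO(n\log k+k^2)$ and $\cO(k^2)$, respectively.
\end{proof}

\end{document}
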